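# On Learning Functions of Unknown Terms in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C$ be any class of Boolean functions that is PAC learnable under every distribution and is closed under replacing a variable by a sum of variables. We prove that a function from $\mathcal C$ applied to $s$ unknown terms of any width is learnable, with membership queries under the uniform distribution, in time
$$\mathrm{poly}(n)\cdot (s/\epsilon)^{O((\log\log (s/\epsilon))^2)}.$$
This covers perceptrons with arbitrary real weights, decision lists of sparse polynomials over $GF(2)$, and systems of sparse congruences. We know of no earlier algorithm for any of these classes that beats $n^{O(\log n)}$. It also covers width two branching programs with any number of sinks.

## 1 Introduction

Bshouty, Tamon and Wilson [BTW96] found both sides of a boundary inside width two branching programs. A program with two sinks is a decision list of parities, and can be PAC learned by combining Rivest's algorithm [R87] with Gaussian elimination. With more sinks a program can test many unknown terms, and learning it becomes as hard as learning DNF.

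Other classes show the same pattern. Halfspaces are learned by linear programming and systems of congruences by linear algebra [BEHW89, HSW92]. These algorithms need the relevant features to be given. When the features are $s$ unknown terms, the obvious remedy is to list every candidate term. That takes time $n^{\Theta(\log s)}$ even if the terms have width only $\log s$.

Under the uniform distribution, membership queries remove this cost for a few functions of terms. Fourier methods handle disjunctions, and thresholds with polynomially bounded weights [J97, F12]. Algebraic methods handle a single parity of terms [SS96, BBBKV00]. Both depend on the particular function at the top. The first needs a large margin and the second needs a matrix of low rank. A conjunction of sparse polynomials over $GF(2)$ may have neither, since this class contains both the inner product function and all CNF formulae.

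Larger classes are learnable more slowly. Constant depth circuits with parity gates take quasi-polynomial time with queries [CIKK16]. Thresholds of constant depth circuits, with arbitrary weights, take subexponential time from random examples [GS10].

We show that almost nothing is needed from the top function beyond a PAC learning algorithm. Call a class *additive* if it is closed under replacing a variable by a sum of variables, as made precise in Section 2.

**Main result (Theorem 8).** *Let $\mathcal C$ be additive and PAC learnable. Then the functions $g(T_1,\dots,T_s)$, where $g\in\mathcal C$ and the $T_i$ are terms, are learnable with membership queries under the uniform distribution in time $\mathrm{poly}(n)\,(s/\epsilon)^{O((\log\log(s/\epsilon))^2)}$.*

When $s$ and $1/\epsilon$ are polynomial in $n$, the time is $n^{O((\log\log n)^2)}$. Figure 1 lists some consequences. The first row assumes nothing about the weights, the margin or the width of the terms.

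| The class $\mathcal C$ | What becomes learnable |
|---|---|
| halfspaces | perceptrons, and signs of sums of real-valued decision trees |
| decision lists of parities | decision lists of sparse polynomials, and all width two branching programs |
| integer lattices | systems of sparse polynomial equations and congruences |

*Figure 1: Consequences of the main result*

The bound falls short of polynomial time, and we leave open whether polynomial time is possible in this generality. For special cases such as DNF, the algorithms cited above are faster. The learning model would be hard to weaken. Without queries the classes above contain all functions of $\log s$ unknown variables. Under arbitrary distributions, queries do not help with DNF if one-way functions exist [AK91].

The proof uses the PAC algorithm only as a black box. We place the input at a random position of a grid on which the target has few features. Most points of the grid share only a small part of the input. So learning the target reduces to learning random restrictions of it that leave few variables free.

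Such a restriction halves the width of every term, apart from a small set of exceptional variables. These cannot be ignored, because the rare grid points that share a whole term with the input are the informative ones. We deal with them by a second grid and an online weighting scheme. Repeating the halving about $\log\log(s/\epsilon)$ times leaves a constant function.

Several ingredients are borrowed. Predicting a value from tables of restrictions is the idea behind the Nisan–Wigderson reconstruction [NW94, CIKK16]. Hashing variables into few blocks is standard in local correction; see, for example, [ABPSS24]. The weighting scheme adapts Littlestone's Winnow [L88] and Clarkson's reweighting [C95]. Lemma 2 applies the usual tensorization proof of hypercontractivity [O14].

Section 2 gives definitions. Section 3 proves the reduction to random restrictions. Section 4 builds the learning algorithm and derives the consequences in Figure 1.

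## 2 Preliminaries

Logarithms are to base two. As in [BTW96], $\oplus$ is the class of parities of literals, $\oplus_2$ is the class of parities of at most two literals, and $(C_1,C_2)$-$\mathcal{DL}$ is the class of decision lists with nodes from $C_1$ and leaves from $C_2$. Constants count as parities.

A *term* is a conjunction of any number of functions from $\oplus_2$. Ordinary conjunctions of literals are a special case. A product of terms is a term.

Let $\mathcal C=\bigcup_D\mathcal C_D$, where $\mathcal C_D$ is a set of Boolean functions on $\{0,1\}^D$. The class is *additive* if for every $g\in\mathcal C_s$, every $D$ and all sets $I_1,\dots,I_s\subseteq[D]$, some $g'\in\mathcal C_D$ satisfies
$$g'(y)=g\Big(\sum_{i\in I_1}y_i,\ \dots,\ \sum_{i\in I_s}y_i\Big)$$
at every $y\in\{0,1\}^D$ for which all $s$ sums are at most $1$.

The class is *PAC learnable* if $\mathcal C_D$ can be learned from random examples, under every distribution, in time polynomial in $D$, $1/\epsilon$ and $1/\delta$. Any hypothesis that can be evaluated in polynomial time is allowed.

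We fix an additive PAC learnable class $\mathcal C$. All constants may depend on $\mathcal C$ and on nothing else.

Schapire [S90] showed that every PAC learnable class can be learned in polynomial time from $\epsilon^{-1}\mathrm{poly}(D,\log\frac1\epsilon,\log\frac1\delta)$ examples. Setting $\epsilon=\delta=\alpha/2$ gives the following.

**Fact 2.1** *There are a constant $c$ and an algorithm $B$ with this property. Let $D\ge2$ and $0<\alpha\le\frac12$. Given*
$$N(D,\alpha)=\big\lceil \alpha^{-1}(D\log(1/\alpha))^c\big\rceil$$
*independent examples of a function in $\mathcal C_D$ from any distribution, $B$ outputs a hypothesis of expected error at most $\alpha$. Running $B$ and evaluating its hypothesis take time polynomial in $N(D,\alpha)$.*

We clock $B$ so that the time bound holds on all samples. We also use the following form of the Chernoff bound.

**Fact 2.2** *If $X$ is a sum of independent $[0,1]$-valued random variables and $\theta\ge6\,\mathbb E X$, then $\Pr[X\ge\theta]\le2^{-\theta}$.*

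From now on a procedure *learns $\varphi$ to error $\eta$* if it uses membership queries to $\varphi$ and outputs a hypothesis whose expected error under the uniform distribution is at most $\eta$. Its *cost* is its running time plus the time to evaluate its hypothesis once. Our cost bounds hold for every oracle, whether or not the oracle meets the assumptions of the procedure. All functions have at most $n$ variables.

A *restriction* $R$ leaves some variables free and fixes the rest. We write $\varphi_R$ for the restricted function, and $\varphi_R(x)$ for its value on the free coordinates of $x$. A *$p$-random restriction* leaves each variable free independently with probability $p$ and fixes the others uniformly.

Fix the number $s$. A function $\varphi$ has *arity at most $t$* if
$$\varphi=g(\psi_1,\dots,\psi_s),$$
where $g\in\mathcal C_s$ and each $\psi_i$ is a Boolean function of a set $E_i$ of at most $t$ variables. Restrictions do not increase the arity. A function of arity $0$ is constant.

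## 3 A Reduction to Random Restrictions

Let $V$ be a set of variables. A *trial* on $V$ has integer parameters $t\ge1$, $q\ge12$ and $b\ge t$, and an accuracy $\alpha$. Put
$$m=qb,\qquad D=\binom mt q^t,\qquad N=N(D,\alpha).$$
For $v\in[q]^m$ define $F(v)\in\{0,1\}^D$ as follows. It has one coordinate for each pair $(J,w)$ with $J\subseteq[m]$, $|J|=t$ and $w\in[q]^J$. That coordinate is $1$ exactly when $v_J=w$.

The trial has three steps. The first two depend on neither the target nor the input.

1. Choose, independently and uniformly, a map $\pi:V\to[m]$, a table $z:V\times[q]\to\{0,1\}$, vectors $v^0,v^1,\dots,v^N\in[q]^m$, and coins for $B$.

2. For $1\le j\le N$, let $a_j$ be the number of coordinates on which $v^j$ and $v^0$ agree. Define a restriction $R_j$. Variable $i$ is free if $v^j_{\pi(i)}=v^0_{\pi(i)}$ and $a_j<6b$. Otherwise it is fixed to $z(i,v^j_{\pi(i)})$.

3. Given labels $y_1,\dots,y_N$, run $B$ on the examples $(F(v^j),y_j)$. The *answer* of the trial is the value of the resulting hypothesis at $F(v^0)$.

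Every $R_j$ has the same distribution, which we call $\mathcal R(q,b)$. To sample it, draw $a$ from the binomial distribution with parameters $m$ and $1/q$. Set $p=a/m$ if $a<6b$, and $p=0$ otherwise. Then draw a $p$-random restriction. In every case
$$p<6/q. \tag{1}$$

The *correct labels* for a function $\varphi$ and an input $x$ are $y_j=\varphi_{R_j}(x)$.

**Lemma 1** *Let $\varphi$ have arity at most $t$ and let $x$ be uniform. Given the correct labels, the trial answers $\varphi(x)$ except with probability at most $\alpha+N2^{-6b}$.*

**Proof** Write $x$ into the table at position $v^0$. That is, put
$$\tilde z(i,u)=\begin{cases}x_i&\text{if }u=v^0_{\pi(i)},\\ z(i,u)&\text{otherwise.}\end{cases}$$
For every choice of $\pi$, the vectors and the coins, the table $\tilde z$ is uniform. Hence, conditioned on $(\pi,\tilde z)$, the vectors $v^0,\dots,v^N$ and the coins are still independent and uniform.

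Fix $(\pi,\tilde z)$. For $v\in[q]^m$ let $x(v)$ be the point with coordinates $x(v)_i=\tilde z(i,v_{\pi(i)})$. Then $x(v^0)=x$.

For each $i\le s$ choose a set $J_i\supseteq\pi(E_i)$ of size $t$. The value $\psi_i(x(v))$ depends only on $v_{J_i}$. It is therefore the sum of those coordinates $(J_i,w)$ of $F(v)$ for which $w$ makes it $1$, and this sum is at most $1$. By additivity, some $g'\in\mathcal C_D$ satisfies
$$\varphi(x(v))=g'(F(v))\quad\text{for all } v.$$
By Fact 2.1, if $B$ is given the labels $\varphi(x(v^j))$, then it predicts $\varphi(x(v^0))=\varphi(x)$ except with probability at most $\alpha$.

If $a_j<6b$ then $\varphi_{R_j}(x)=\varphi(x(v^j))$. Since $\mathbb E a_j=b$, Fact 2.2 shows that this holds for all $j$ except with probability at most $N2^{-6b}$. ■

We will supply the labels from hypotheses for the functions $\varphi_{R_j}$. A union bound would require these hypotheses to have error $\alpha/N$, which is less than $\alpha^2$. Squaring the error at each level of a recursion is too expensive. The next lemma shows that error a little below $1/N$ is enough, because the mistakes cannot concentrate on a few inputs.

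**Lemma 2** *Let $k\ge2$ be an integer and let $0<\tau<1$. Let $\omega$ be a random object that includes a restriction. Suppose that the distribution of this restriction is a mixture of $p$-random restrictions with $p\le1/(3k2^k)$. Let $e(\omega,x)\in\{0,1\}$ depend on $x$ only through the variables that $\omega$ leaves free, and put $\eta(x)=\mathbb E_\omega\, e(\omega,x)$. For uniform $x$,*
$$\mathbb E_x\,\eta(x)\le\tau^{(k+1)/(k-1)}\quad\text{implies}\quad\Pr_x[\eta(x)\ge\tau]\le\tau .$$

**Proof** Put $r=1+1/k$ and fix $p\le1/(3k2^k)$. Let $A$ be the free set of a $p$-random restriction. Let $x^1,\dots,x^k$ be uniform points that agree on $A$ and are independent elsewhere. We claim that all nonnegative functions $d_1,\dots,d_k$ satisfy
$$\mathbb E\prod_j d_j(x^j)\le\prod_j\|d_j\|_r. \tag{2}$$

Suppose first that there is one variable, written $\xi\in\{-1,1\}$. We may scale so that $d_j=1+a_j\xi$ with $|a_j|\le1$. Let $a=\max_j|a_j|$. The left side of (2) is
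$$(1-p)+p\sum_{J\subseteq[k],\ |J|\text{ even}}\ \prod_{j\in J}a_j\ \le\ 1+p2^ka^2\ \le\ 1+\frac{a^2}{3k}.$$
Bonami's two-point inequality [O14, Chapter 9] states that $\|1+a\xi\|_r\ge\sqrt{1+(r-1)a^2}$ for $1\le r\le2$. So one factor on the right side of (2) is at least $\sqrt{1+a^2/k}\ge1+a^2/(3k)$. The others are at least $1$. This proves (2) for one variable.

For more variables, condition on the last coordinate of each $x^j$ and apply induction to the remaining coordinates. Then apply the one-variable case to the functions $\xi\mapsto\|d_j(\cdot,\xi)\|_r$. This proves (2). By averaging, it also holds for mixtures of values of $p$.

Now let $Y=\{x:\eta(x)\ge\tau\}$ have measure $\beta>0$. Put $d=1_Y/\beta$ and $d_A=\mathbb E[d\mid x_A]$, where $A$ is the free set of $\omega$. By (2),
$$\mathbb E_{\omega,x}\,d_A^k\le\|d\|_r^k=\beta^{-k/(k+1)}\le1/\beta.$$
Since $e$ depends on $x$ only through $x_A$, Hölder's inequality gives
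$$\tau\le\mathbb E[e\,d]=\mathbb E[e\,d_A]\le(\mathbb E e)^{1-1/k}\beta^{-1/k}.$$
Thus $\beta\le(\mathbb E e)^{k-1}/\tau^k\le\tau$. ■

From here through Lemma 6, $\lambda$ is an integer that is at least $\log s$ and at least a sufficiently large constant. We put
$$k=\lceil\log\lambda\rceil,\qquad b=\lambda^2,\qquad q_*=144\lambda^2.$$

**Lemma 3** *There is a constant $c_1$ for which the following holds. Let $1\le t\le\lambda$, $q\ge q_*$ and $\ell\ge1$, where both $\ell$ and $t\log q$ are at most $\lambda^{3/2}$. Put*
$$\ell'=(1+3/k)(\ell+c_1t\log q).$$
*Let $\varphi$ have arity at most $t$. Suppose that a procedure $M$, given $R$ drawn from $\mathcal R(q,b)$, outputs a hypothesis for $\varphi_R$. Suppose that the error of this hypothesis, averaged over $R$ and the coins of $M$, is at most $2^{-\ell'}$.*

*Then $\varphi$ can be learned to error $2^{-\ell}$ with $2^{O(\ell')}$ calls to $M$ and further cost $\mathrm{poly}(n)2^{O(\ell')}$.*

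**Proof** Use trials with $\alpha=2^{-\ell}/20$. We have $D\le q^{3t}$ and $\log\log(1/\alpha)=O(\log q)$. So, for a suitable $c_1$,
$$\log(8N)\le\ell+c_1t\log q. \tag{3}$$
In particular $\log N=O(\lambda^{3/2})$, and hence $N2^{-6b}\le\alpha$.

Prepare $O(\ell)$ independent trials. Call $M$, with fresh coins, on every restriction of every trial. On input $x$, the final hypothesis obtains labels by evaluating the returned hypotheses at $x$. It outputs the majority of the answers of the trials. The cost is as claimed.

Let $\zeta(x)$ be the probability that a trial with the correct labels errs at $x$. Lemma 1 gives $\mathbb E\,\zeta\le2\alpha$, so $\Pr[\zeta(x)>1/8]\le16\alpha$.

Let $\eta(x)$ be the probability that a given label is incorrect at $x$, and put $\tau=1/(8N)\le\alpha$. For $k\ge3$ we have $(k+1)/(k-1)\le1+3/k$. By (3),
$$\mathbb E\,\eta\le2^{-\ell'}\le\tau^{(k+1)/(k-1)}.$$
By (1), $p<1/(24\lambda^2)\le1/(3k2^k)$. Lemma 2 now gives $\Pr[\eta(x)\ge\tau]\le\alpha$.

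At every remaining $x$, a trial errs with probability at most $1/8+N\tau=1/4$. For fixed $x$ the trials are independent, so their majority errs with probability at most $\alpha$. The total expected error is at most $18\alpha<2^{-\ell}$. ■

## 4 Learning Functions of Terms

We first learn functions of arity at most $\lambda$, by repeatedly halving the arity. Terms of unbounded width are treated afterwards.

Let $\varphi$ have arity at most $t$, with sets $E_1,\dots,E_s$. A *core* of $\varphi$ is a set $S$ of variables such that $|E_i\setminus S|\le\lfloor t/2\rfloor$ for every $i$.

**Lemma 4** *Let $\varphi$ have arity at most $t$, where $1\le t\le\lambda$. Let $R$ be a $p$-random restriction with $p\le2^{-6\lambda/t}$. Except with probability at most $2^{-\lambda^2}$, the function $\varphi_R$ has a core of size at most $\lambda^2$.*

**Proof** Call a set a *piece* if it has $\lfloor t/2\rfloor+1$ elements and lies in some $E_i$. There are at most $s2^t\le2^{2\lambda}$ pieces. A given piece is entirely free with probability at most $p^{t/2}\le2^{-3\lambda}$. These events are independent for disjoint pieces. So the probability that there are $\lambda$ pairwise disjoint free pieces is at most
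$$(2^{2\lambda}2^{-3\lambda})^\lambda=2^{-\lambda^2}.$$

Otherwise, let $S$ be the union of a maximal family of disjoint free pieces. Then $|S|\le\lambda t\le\lambda^2$. By maximality, no $E_i$ has more than $\lfloor t/2\rfloor$ free variables outside $S$. ■

The learner does not know the core and may be unable to identify it. The next lemma shows that it does not have to.

**Lemma 5** *Let $0<\eta\le\frac12$, and suppose that $L$ learns every function of arity at most $\lfloor t/2\rfloor$ to error $\eta$. Then there is a procedure $M$ with the following property.*

*Let $\varphi$ have arity at most $t$ and a core of size at most $\lambda^2$. Given membership queries to $\varphi$ and a restriction $R$ drawn from $\mathcal R(q_*,b)$, the procedure outputs a hypothesis for $\varphi_R$. Its error, averaged over $R$ and the coins, is at most $4\eta$.*

*The procedure makes $O(\lambda^2\eta^{-2}\log 2n)$ calls to $L$ and has further cost $\mathrm{poly}(n,\lambda,1/\eta)$.*

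**Proof** Put $\sigma=\lambda^2$ and $\theta=\lceil\log(1/\eta)\rceil$. Give each variable $i$ a positive weight $w_i$, let $W$ be the total weight, and put
$$\gamma_i=\min\{1,\ 4\sigma\theta w_i/W\}.$$

For a restriction $R$ with free set $A$, define $\mathrm{Run}(w,R)$ as follows.

1. If $\sum_{i\in A}\gamma_i\ge\theta$, declare an *overflow* and output the constant $0$.

2. Otherwise let $H=\{i\in A:\gamma_i=1\}$. For each assignment to $H$, call $L$ on the corresponding restriction of $\varphi_R$. Output the hypothesis that reads $x_H$ and then uses the matching output of $L$.

In step 2 we have $|H|<\theta$, so there are at most $1/\eta$ calls. Also,
$$\sum_{i\in A\setminus H}w_i\le\frac{W}{4\sigma}. \tag{4}$$

By (1), the rate $p$ of $\mathcal R(q_*,b)$ is always less than $1/(24\sigma)$. Since $\sum_i\gamma_i\le4\sigma\theta$, the mean of $\sum_{i\in A}\gamma_i$ given $p$ is at most $\theta/6$. By Fact 2.2, for every $w$ the probability of an overflow is at most $2^{-\theta}\le\eta$.

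The procedure $M$ first trains the weights, without looking at its input restriction. It starts with all weights equal to $1$ and performs $Q=\lceil3\sigma\ln(2n)/\eta\rceil$ rounds. In each round it draws a fresh restriction from $\mathcal R(q_*,b)$, executes Run, and checks the resulting hypothesis at one uniform point by a membership query. If the hypothesis makes a mistake and there was no overflow, it doubles the weights in $A\setminus H$.

Then $M$ picks one of the $Q$ rounds uniformly. It takes the weights $w$ held at the start of that round and executes $\mathrm{Run}(w,R)$ on its input $R$. Its expected error equals the expected fraction of training rounds that had a mistake.

Let $S$ be the core. Among the rounds without overflow, let $X$ count the mistakes in which $A\setminus H$ misses $S$, and let $Y$ count the other mistakes. When $A\setminus H$ misses $S$, every function passed to $L$ has arity at most $\lfloor t/2\rfloor$. Hence $\mathbb E X\le Q\eta$.

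Each mistake counted by $Y$ doubles a weight in $S$. So some final weight is at least $2^{Y/\sigma}$. By (4), the final total weight is at most $n(1+1/(4\sigma))^{X+Y}$. Therefore
$$Y\ln2\le\sigma\ln n+(X+Y)/4,$$
which gives $Y\le3\sigma\ln n+X$. Including the overflows, the expected number of mistakes is at most
$$Q\eta+2Q\eta+3\sigma\ln n\le4Q\eta.\qquad ■$$

**Lemma 6** *Functions of arity at most $\lambda$ can be learned to error $2^{-\lambda}$ at cost $\mathrm{poly}(n)\,2^{O(\lambda\log^2\lambda)}$.*

**Proof** We define a procedure $L(t,\ell)$ that learns functions of arity at most $t$ to error $2^{-\ell}$. We then run $L(\lambda,\lambda)$.

For $t=0$ a single query is enough. For $t\ge1$ put $q=q_*2^{\lceil6\lambda/t\rceil}$ and
$$\begin{aligned}
\ell_1&=(1+3/k)(\ell+c_1t\log q),\\
\ell_2&=(1+3/k)(\ell_1+1+c_1t\log q_*),\\
\ell_3&=\ell_2+2.
\end{aligned}$$
We will build $L(t,\ell)$ from $L(\lfloor t/2\rfloor,\ell_3)$.

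*The parameters.* Since $t\log q=O(\lambda+t\log\lambda)$,
$$\ell_3\le(1+3/k)^2\big(\ell+O(\lambda+t\log\lambda)\big).$$
Starting from $\lambda$, the parameter $t$ takes at most $k+1$ positive values, and their sum is at most $2\lambda$. Moreover $(1+3/k)^{2k+2}=O(1)$. So all values of $\ell,\ell_1,\ell_2,\ell_3$ and $t\log q$ in the recursion are $O(\lambda\log\lambda)$. For large $\lambda$ they are below $\lambda^{3/2}-1$, as Lemma 3 requires.

*The construction.* It has three steps.

1. Consider a function of arity at most $t$ with a core of size at most $\lambda^2$. Lemma 5, applied to $L(\lfloor t/2\rfloor,\ell_3)$, gives a procedure with average error $4\cdot2^{-\ell_3}=2^{-\ell_2}$ on its restrictions from $\mathcal R(q_*,b)$. Lemma 3 turns this into a procedure $L'$ that learns every such function to error $2^{-\ell_1-1}$.

2. Let $\varphi$ be any function of arity at most $t$, and draw $R$ from $\mathcal R(q,b)$. By (1) its rate is less than $2^{-6\lambda/t}$, so Lemma 4 applies. The average error of $L'$ on $\varphi_R$ is therefore at most $2^{-\ell_1-1}+2^{-\lambda^2}\le2^{-\ell_1}$.

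3. Apply Lemma 3 again, with $L'$ in the role of $M$. The result learns $\varphi$ to error $2^{-\ell}$. This is $L(t,\ell)$.

*The cost.* Each level makes at most $2^{O(\lambda\log\lambda)}\log 2n$ calls to the next, and has further cost $\mathrm{poly}(n)2^{O(\lambda\log\lambda)}$. During training and one final evaluation, each returned hypothesis is evaluated at most once. There are at most $k+1$ levels, so the total cost is
$$\mathrm{poly}(n)\,2^{O(\lambda\log^2\lambda)}(\log 2n)^{k+1}.$$
Finally,
$$(\log2n)^{k+1}\le2^{(k+1)^2}\,2^{(\log\log2n)^2}=O(n)\,2^{O(\log^2\lambda)}.\qquad ■$$

It remains to treat wide terms. Deleting the terms wider than $\lambda$ would introduce more noise than the algorithm of Lemma 6 can tolerate. We use restrictions instead, since they remove wide terms exactly.

**Lemma 7** *Let $f=g(T_1,\dots,T_s)$, where $g\in\mathcal C_s$ and the $T_i$ are terms. Let $R$ be a $p$-random restriction with $p\le3/4$. Then $f_R$ has arity at most $t$ except with probability at most $s2^{-t/70}$.*

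**Proof** Let $T$ be a term that depends on more than $t$ variables. Its equations force some of these variables to constants. They divide the others into classes of size at least two, and determine the parity of any two variables in the same class. Hence $T$ implies at least $t/3$ nontrivial equations from $\oplus_2$ on pairwise disjoint sets of variables.

The restriction falsifies each of these equations independently, with probability at least $\frac12(\frac14)^2=\frac1{32}$. So $T_R$ is identically $0$ except with probability at most $(31/32)^{t/3}\le2^{-t/70}$. A union bound over the terms finishes the proof. ■

We can now prove the main result. We assume $s/\epsilon\ge4$.

**Theorem 8** *Let $\mathcal C$ be additive and PAC learnable. Consider the functions $g(T_1,\dots,T_s)$, where $g\in\mathcal C_s$ and $T_1,\dots,T_s$ are terms over $n$ variables. They are learnable with membership queries under the uniform distribution, to error $\epsilon$ with probability $1-\delta$, in time*
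$$\mathrm{poly}\big(n,\log\tfrac1\delta\big)\cdot(s/\epsilon)^{O((\log\log(s/\epsilon))^2)}.$$
*The hypothesis can be evaluated within the same bound.*

**Proof** Let $f$ be the target. It is enough to achieve expected error $\epsilon$. One can then make $O(\log\frac1\delta)$ runs with $\epsilon/8$ in place of $\epsilon$, and choose the best hypothesis on a fresh sample.

Put $t=70\lceil\log(8s/\epsilon)\rceil$, $q=12$, $\alpha=\epsilon/8$ and $b=\kappa t$, where $\kappa$ is an integer constant. A trial with these parameters has
$$D\le(emq/t)^t=(144e\kappa)^t,\qquad \log N\le ct\log\kappa+O(t),$$
and the last constant does not depend on $\kappa$. Choose $\kappa$ large enough that $N2^{-6\kappa t}\le\epsilon/8$. Then $N=2^{O(t)}$. Next choose $\lambda=O(t)$, large enough for Lemma 6, such that
$$N\big(s2^{-\lambda/70}+2^{-\lambda}\big)\le\epsilon/2. \tag{5}$$

The algorithm is as follows.

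1. Put each variable in a set $P$ independently with probability $\frac12$. Let $V$ be the complement of $P$.

2. Prepare one trial on $V$. Extend each $R_j$ to a restriction $R_j^+$ of all the variables by leaving $P$ free.

3. Run the procedure of Lemma 6 on each $f_{R_j^+}$, obtaining a hypothesis $h_j$.

4. Output the hypothesis that, on input $x$, returns the answer of the trial for the labels $h_1(x),\dots,h_N(x)$.

Let $x$ be uniform, and let $\varphi$ be the function on $V$ obtained from $f$ by fixing $P$ to $x_P$. This is a $\frac12$-random restriction. By Lemma 7, $\varphi$ has arity at most $t$ except with probability $\epsilon/8$.

Suppose that it does. Given $P$ and $x_P$, the point $x_V$ is uniform and independent of the trial. The correct labels for $\varphi$ and $x_V$ are $\varphi_{R_j}(x_V)=f_{R_j^+}(x)$. By Lemma 1, with these labels the trial answers $\varphi(x_V)=f(x)$ except with probability $\epsilon/4$.

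It remains to bound the probability that some label is incorrect. Given $a_j$, the restriction $R_j^+$ is $\frac{1+p}2$-random, where $p<\frac12$ by (1). By Lemma 7, $f_{R_j^+}$ has arity at most $\lambda$ except with probability $s2^{-\lambda/70}$. So Lemma 6 gives
$$\Pr\big[h_j(x)\ne f_{R_j^+}(x)\big]\le s2^{-\lambda/70}+2^{-\lambda}.$$
By (5), all labels are correct except with probability $\epsilon/2$.

The total error is less than $\epsilon$. The cost is $\mathrm{poly}(n)2^{O(\lambda\log^2\lambda)}$, and $\lambda=O(\log(s/\epsilon))$. ■

**Corollary 9** *Each of the following classes is learnable with membership queries under the uniform distribution within the time bound of Theorem 8.*

1. *Perceptrons $[\,w_1T_1+\dots+w_sT_s\ge w_0\,]$ with arbitrary real weights. These include signs of sums of real-valued decision trees with $s$ leaves in all.*

2. *Conjunctions of any number of real linear equations and integer linear congruences, with arbitrary moduli, in $s$ terms.*

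3. *Functions from $(\oplus,\oplus)$-$\mathcal{DL}$ applied to $s$ terms. These include decision lists whose nodes and leaves are polynomials over $GF(2)$, of any degree, with $s$ monomials in all.*

4. *Width two branching programs with $s$ nodes and any number of sinks.*

**Proof** (1) Halfspaces are additive, and they are PAC learnable by linear programming [BEHW89]. Each leaf of a decision tree is a term.

(2) Let $\mathcal C_D$ consist of the indicators of the sets $\{y:(y,1)\in\Lambda\}$, where $\Lambda$ is a subgroup of $\mathbb Z^{D+1}$. The solution set of each system in question has this form. The class is additive, because the preimage of a subgroup under a linear map is a subgroup. It is PAC learnable by the algorithm of [HSW92] for integer lattices.

(3) Take $\mathcal C=(\oplus,\{0,1\})$-$\mathcal{DL}$, which is additive. We recall why it is PAC learnable by Rivest's method.

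Given a nonempty sample, consider the first node of the target that some example satisfies. This affine function vanishes on all examples of one label, but not on the whole sample. Gaussian elimination finds an affine function with that property. Append it to the hypothesis with the other label, delete the examples that satisfy it, and repeat. Each step lowers the dimension of the affine hull of the sample. So the list has at most $D+1$ nodes, and Occam's razor [BEHW87] applies.

Now let $u$ be a node and $u'$ its leaf, both parities of terms. Replace the pair $(u,u')$ by the two pairs $(uu',1),(u,0)$. The product $uu'$ is an affine function of the at most $s^2$ terms $T_iT_j$. So Theorem 8 applies with $s^2$ in place of $s$.

(4) For each sink $u$, define a function $f_u$ as follows. Delete all levels after that of $u$. Turn each sink on an earlier level into a node that leads to the next level. Label $u$ with $1$, and label the other node on its level, if there is one, with $0$. The original program outputs the label of the first sink $u$, in level order, for which $f_u=1$.

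Each $f_u$ is a strict width two function of at most $s$ variables. By [BTW96, Lemma 2 and the proof of Theorem 6], it is computed by a list in $(\oplus_2,\oplus)$-$\mathcal{DL}$ with $O(s)$ nodes. The condition for reaching a given leaf of this list is a term. The leaf itself is a sum of at most $s$ variables and a constant. Hence $f_u$ is a parity of $O(s^2)$ terms.

The program is therefore a decision list of parities of $O(s^3)$ terms, and part (3) applies. ■
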